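\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\mC}{\mathbb C}
\newcommand{\mE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{\mathbf{Co}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Sp}{\mathbf{Sp}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Imaging corrupted data with a noise collector\\ of subexponential size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $M$-sparse image with $K$ pixels from $N$ measurements, corrupted by an arbitrary vector of norm $\delta$. The image is formed by $\ell_1$-minimization after a noise collector with unit columns has been appended to the model matrix. Moscoso, Novikov, Papanicolaou and Tsogka proposed this method with a collector of size exponential in $N$ and an error bound of order $M^2\delta$. For fixed $M$ and a fixed lower bound on the angles between the columns of the model matrix, we construct a collector that meets the same decoherence conditions, has only $K^{O(N^{1/3})}$ columns, and reduces the error due to noise to $O(M\delta)$. If slightly more coherence is allowed inside the collector, this becomes $O(\sqrt M\delta)$, which is optimal. We also determine when exponential size is needed: for polynomial $K$, the critical angle is $N^{-1/2}$ up to a logarithmic factor. With weights on the collector, polynomial size suffices at every angle. Our estimates include a term for the interaction between sources. It is missing from the original estimate, and we show that no method can avoid it.
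\end{abstract}

\section{Introduction}

Many imaging problems reduce to a linear system
\begin{equation}\label{sys}
\Ac\rho=b,
\end{equation}
where $\rho\in\mC^K$ is the image, $b\in\mC^N$ is the data, and the $N\times K$ matrix $\Ac$ has columns $a_k$ of unit length. We assume throughout that $K\ge N\ge3$ and that $\rho$ has at most $M$ nonzero entries. What is measured is a vector $b_\delta$ with $\|b_\delta-b\|_2\le\delta$, and $\delta$ is unknown.

On a fine grid, neighboring pixels have nearly parallel columns, so the usual incoherence conditions fail. Well separated sources can still be located approximately \cite{FL,BK}. Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} describe this through the \emph{vicinities} of the sources. To handle the noise they append an $N\times\Sigma$ matrix $\Cc$, the \emph{noise collector}, and solve
\begin{equation}\label{prog}
(\rho_\delta,\eta_\delta)\in\operatorname{argmin}\big\{\|\xi\|_1+\|\eta\|_1:\ \Ac\xi+\Cc\eta=b_\delta\big\}.
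\end{equation}
Their main result has two parts.\footnote{Statements quoted from \cite{MNPT,NC} refer to the arXiv versions.} The first bounds the error of the image by a multiple of $\gamma\delta$. Here $\gamma$ is the least constant such that every unit vector is a combination of the columns of $[\Ac\,|\,\Cc]$ with coefficients of $\ell_1$-norm at most $\gamma$. The second provides a collector with exponentially many columns for which $\gamma\le18M^2$.

The same authors later used polynomially many columns \cite{NC}. For this they put a weight in (\ref{prog}) and assumed that the direction of the noise is uniformly random, and they obtained guarantees on the support with high probability. For arbitrary noise, the analysis of equality-constrained $\ell_1$-minimization has relied on bounds for $\gamma$, known as the quotient property \cite{Woj,BA,KKR}. For random matrices of polynomial size this gives an $\ell_1$ error of order $\sqrt{N/\log N}\,\delta$. The square-root Lasso attains the order $\sqrt M\delta$ under a null space property \cite{BCW,PJ}, but it minimizes a different functional. For (\ref{prog}) itself, no argument based on $\gamma$ can avoid exponential size, because unit columns satisfy $K+\Sigma\ge e^{(N-1)/\gamma^2}$.

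We get past this obstruction by replacing $\gamma$ with a smaller quantity. The constant $\gamma$ is the largest distance from a dual feasible vector to the origin. Proposition~\ref{stab} shows that it is enough to control the distance to a much larger set. Proposition~\ref{main}, our main result, constructs a collector for which this distance does not depend on $N$, with
\[
\log\Sigma\le C M\beta^{-4/3}N^{1/3}\log K .
\]
Here $\beta$ is the sine of the smallest angle between two columns of $\Ac$, and $N$ is large. The noise then contributes $O(M\delta)$ to the error under the decoherence conditions of \cite{MNPT}. It contributes the optimal $O(\sqrt M\delta)$ if the coherence between columns of $\Cc$ may be $1/(3\sqrt M)$ in place of $1/(3M)$.

The dependence on $\beta$ cannot be removed. Proposition~\ref{lower} shows that exponentially many columns may be necessary when $\beta$ is of order $N^{-1/2}$. For fixed $M$ and polynomial $K$, our bound is subexponential as soon as $\beta\gg N^{-1/2}(\log N)^{3/4}$. Proposition~\ref{weighted} shows that weights remove this restriction.

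One correction to \cite{MNPT} is needed. As stated there, the first part of the main result is false: two scenes with disjoint vicinities can have the same noiseless data. We keep the hypothesis of disjoint vicinities and add to the estimate the term that this forces. The term vanishes for incoherent matrices, and for coherent ones when the sources interact weakly enough.

Section~\ref{sec:array} recalls the imaging model. Section~\ref{sec:main} states the main results and constructs the collector. Section~\ref{sec:ex} gives the examples and lower bounds, and Section~\ref{sec:disc} lists what remains open. The appendices contain the proof of Proposition~\ref{stab} and three auxiliary lemmas.

\section{Passive array imaging}\label{sec:array}

Receivers at points $x_r$ record, at frequencies $\omega_l$, the waves emitted by $M$ point sources. Let $y_1,\dots,y_K$ be a grid in the region to be imaged. In a homogeneous medium with wave speed $c_0$, the column $a_k$ is the normalization of the vector
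\[
\left(\frac{\exp(i\omega_l|x_r-y_k|/c_0)}{4\pi|x_r-y_k|}\right)_{r,l},
\]
and $N$ is the number of pairs $(r,l)$. The entries of $\rho$ are the rescaled amplitudes. The vector $b_\delta-b$ contains modeling errors, such as those caused by sources off the grid, as well as instrument noise. It may therefore depend on $\Ac$ and $\rho$.

We write $\ip xy=x^*y$. The component of $a_k$ orthogonal to $a_j$ is
\[
p_{jk}=a_k-\ip{a_j}{a_k}\,a_j .
\]
For $0\le\beta\le1$, we call $\Ac$ \emph{$\beta$-separated} if $\|p_{jk}\|_2\ge\beta$ for all $j\ne k$. This allows mutual coherence up to $\sqrt{1-\beta^2}$. In array imaging $\beta$ reflects the ratio of the mesh size to the Rayleigh resolution, and not the number of measurements. The results below hold for all matrices with unit columns and do not use the physical model.

\section{$\ell_1$ minimization-based methods}\label{sec:main}

Following \cite{MNPT}, we consider these conditions on the columns $c_i$ of $\Cc$:
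\begin{align}
&|\ip{a_k}{c_i}|<\frac1{3M}\quad\text{for all $k$ and $i$},\label{deco1}\\
&\|c_i\|_2=1,\qquad |\ip{c_i}{c_j}|<\nu\quad\text{for all $i\ne j$}.\label{deco2}
\end{align}
In \cite{MNPT}, $\nu=1/(3M)$. The dual feasible set of (\ref{prog}) is
\[
P=\{z\in\mC^N:\ \|\Ac^*z\|_\infty\le1,\ \|\Cc^*z\|_\infty\le1\},
\]
and duality gives
\begin{equation}\label{gam}
\gamma=\sup_{z\in P}\|z\|_2 .
\end{equation}
The collector of \cite{MNPT} is enlarged until every unit vector has correlation at least $1/(3M)$ with some column of $[\Ac\,|\,\Cc]$. Hence (\ref{gam}) already improves $18M^2$ to $3M$. The size is the real difficulty. If $a$ is a unit vector and $x$ is uniform on the unit sphere of $\mC^N$, then
\begin{equation}\label{cap}
\mathbb P(|\ip ax|\ge t)=(1-t^2)^{N-1},\qquad 0\le t\le1 .
\end{equation}
By (\ref{gam}), the caps with $t=1/\gamma$ around the columns cover the sphere. So $K+\Sigma\ge e^{(N-1)/\gamma^2}$ for every collector with unit columns.

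Below, $C,C_0,C_1,\dots$ are positive absolute constants, and $C$ may change from line to line.

\subsection{Main results}

The vicinities and the first two error measures in the next definition come from \cite{MNPT}. The third measures how far the image spreads inside the vicinities.

\begin{definition}
Let $\rho$ have support $T$, with $1\le|T|\le M$. For $j\in T$ let $S_j=\{k:|\ip{a_j}{a_k}|\ge1/(3M)\}$, and let $\Upsilon=\bigcup_{j\in T}S_j$. For $\xi\in\mC^K$ set
\begin{gather*}
\Co(\rho,\xi)=\sum_{j\in T}\Big|\rho_j-\sum_{k\in S_j}\ip{a_j}{a_k}\xi_k\Big|,\qquad
\In(\rho,\xi)=\sum_{k\notin\Upsilon}|\xi_k|,\\
\Sp(\rho,\xi)=\sum_{j\in T}\sum_{k\in S_j}\|p_{jk}\|_2^2\,|\xi_k|,
\end{gather*}
and $\Err=\Co+\In+\Sp$. The excess interaction of the scene is
\[
\chi=\max_{j\in T,\ k\in S_j}\Big(\sum_{i\in T}|\ip{a_i}{p_{jk}}|-\frac18\|p_{jk}\|_2^2\Big).
\]
\end{definition}

Taking $k=j$ shows that $\chi\ge0$. Suppose that the vicinities are disjoint. Then each term of the sum is less than $2/(3M)$, so $\chi\le2/3$. We have $\chi=0$ for a single source, and also when the mutual coherence of $\Ac$ is below $1/(3M)$. For a $\beta$-separated matrix, $\chi=0$ whenever $|\ip{a_i}{a_k}|\le\beta^2/(16M)$ for all $i\in T$ and $k\in\Upsilon\setminus S_i$. The role of $\chi$ is similar to that of the interaction coefficient of Borcea and Kocyigit \cite{BK}.

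\begin{definition}
Let $\Bc$ be the matrix whose columns are the $a_k$ and the vectors $p_{jk}/\|p_{jk}\|_2$ with $p_{jk}\ne0$. It has at most $K^2$ columns. For a collector satisfying (\ref{deco1}), let $Z_\beta$ be the set of $z_0\in\mC^N$ such that
\begin{equation}\label{Z}
\|\Bc^*z_0\|_\infty\le\frac\beta8,\qquad
|\ip{c_i}{z_0}|+3M\|\Ac^*c_i\|_\infty\le1\quad\text{for all }i,
\end{equation}
and define
\[
\gamma_\beta=\sup_{z\in P}\ \min_{z_0\in Z_\beta}\|z-z_0\|_2 .
\]
\end{definition}

Since $0\in Z_\beta$, we always have $\gamma_\beta\le\gamma$. A vector in $Z_\beta$ may be very long. It only has to correlate weakly with the image columns and leave some room in the constraints of the collector.

\begin{proposition}\label{stab}
Let $0\le\beta\le1$ and let $\Ac$ be $\beta$-separated. Suppose that $\Cc$ satisfies (\ref{deco1}) and that $[\Ac\,|\,\Cc]$ has rank $N$. If $\rho$ is $M$-sparse with disjoint vicinities and $\|b_\delta-\Ac\rho\|_2\le\delta$, then every solution of (\ref{prog}) satisfies
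\begin{equation}\label{est}
\Err(\rho,\rho_\delta)\le21\big(\gamma_\beta+\sqrt M\big)\delta+21\chi\|\rho\|_1 .
\end{equation}
In particular, $\rho_\delta=\rho$ if $\delta=\chi=0$ and $\beta>0$. Without the separation assumption, (\ref{est}) holds with $\chi+\beta^2/64$ in place of $\chi$.
\end{proposition}

The proof is in Appendix~\ref{appA}. It does not require the columns of $\Cc$ to be normalized. We now show that $\gamma_\beta$ can be made independent of $N$ at a far smaller cost than $\gamma$.

\begin{proposition}\label{main}
Let $0<\beta\le1$ and $1/(3M)\le\nu\le1/3$, and assume that
\begin{equation}\label{large}
N\beta^2\ge C_0M^7(\log K)^{3/2}.
\end{equation}
For every $N\times K$ matrix $\Ac$ with unit columns there is a collector satisfying (\ref{deco1}) and (\ref{deco2}) such that $[\Ac\,|\,\Cc]$ has rank $N$,
\begin{equation}\label{size}
\log\Sigma\le CM\beta^{-4/3}N^{1/3}\log K,\qquad\text{and}\qquad
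\gamma_\beta\le C\sqrt M+\frac2\nu .
\end{equation}
Consequently, if $\Ac$ is $\beta$-separated, then for every $M$-sparse $\rho$ with disjoint vicinities and all data with $\|b_\delta-\Ac\rho\|_2\le\delta$, every solution of (\ref{prog}) satisfies
\begin{equation}\label{final}
\Err(\rho,\rho_\delta)\le C\Big(\sqrt M+\frac1\nu\Big)\delta+21\chi\|\rho\|_1 .
\end{equation}
\end{proposition}

The collector is built from two families of short vectors. The first forces every $z\in P$ to lie near a vector that satisfies (\ref{Z}) up to a small relative error $\theta$. The second forces $\|z\|_2\le C\sqrt M/\theta$, so that a rescaling removes this error while moving $z$ by only $O(\sqrt M)$. The logarithms of the sizes of the two families are roughly $1/\theta$ and $N\theta^2$. Balancing them gives the exponent $1/3$. Lemmas~\ref{halve}--\ref{pad}, used in the proof, are in Appendix~\ref{appB}.

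\begin{proof}
Put
\[
\eps=\frac\beta8,\qquad \lambda=\sqrt{6M},\qquad q=\frac M{\beta^2},\qquad
E=q^{2/3}N^{1/3}\log K,\qquad \theta=\sqrt{E/N}.
\]
By (\ref{large}),
\begin{equation}\label{range}
C_0^{1/3}M^2q\log K\le E\le C_0^{-2/3}M^{-4}N .
\end{equation}
The constant $C_0$ is chosen last, and we may assume $\theta\le1/6$. In Steps 1 and 2, $H$ is an arbitrary subspace of $\mC^N$ with orthogonal projection $\Pi$. No constant depends on $H$.

\medskip\noindent\emph{Step 1. Averages of columns.}
Define $V=V_1+V_2\subset H$, where
\[
V_1=\{\Pi\Ac x:\|x\|_1\le\lambda^2\},\qquad
V_2=\{v=\Pi\Bc x:\ \|x\|_1\le\lambda^2/\eps,\ \|v\|_2\le\lambda\}.
\]
The function $h(u)=\max_{v\in V}\re\ip uv=\max_{v\in V}|\ip uv|$ is a seminorm on $H$, and
\begin{equation}\label{hb}
\lambda^2\|\Ac^*u\|_\infty\le h(u)\le\lambda^2\|\Ac^*u\|_\infty+\lambda\|u\|_2 .
\end{equation}
Also $h(u)\le(2\lambda^2/\eps)\|\Bc^*u\|_\infty$. Let $G$ be a standard Gaussian vector in $H$, viewed as a real Euclidean space. The usual bound for a maximum of Gaussian variables gives, with some $C_1\ge1$,
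\[
\mE h(G)\le\mu:=C_1\frac M\beta\sqrt{\log K}.
\]
Let $s=\lceil90\mu/(\eps\theta)\rceil$, so that $90/\theta\le s\le CE/\log K$. Let $X$ consist of the columns of $\Pi\Bc$ multiplied by all $s$th roots of unity. Let $X_s$ be the set of averages of $s$ elements of $X$, with repetitions allowed. Define
\[
U_1=\Big\{\frac{x}{\eps+h(x)}:\ x\in X_s\Big\}.
\]
Since $s\le CN\le CK$, we have $\log|U_1|\le s\log(sK^2)\le CE$.

We claim that $\|u\|_2\le1/\lambda$ for $u\in U_1$. Take $y\in H$ with $\|y\|_2\le\lambda$. Let $t$ minimize $\frac12\|y-\Pi\Bc t\|_2^2+\eps\|t\|_1$, and put $v=\Pi\Bc t$. Comparison with $t=0$ gives $\|t\|_1\le\lambda^2/\eps$. The optimality conditions give $\|\Bc^*(y-v)\|_\infty\le\eps$ and $\re\ip{y-v}{v}=\eps\|t\|_1\ge0$. The latter implies $\|v\|_2\le\lambda$, so $v\in V_2$. Hence $|\ip xy|\le\eps+h(x)$ for every $x\in X_s$. Maximizing over $y$ proves the claim.

The family $U_1$ has the following property:
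\begin{equation}\label{near}
z\in H,\ \ \max_{u\in U_1}|\ip uz|\le1\quad\Longrightarrow\quad
\|\Bc^*(z-v)\|_\infty\le(1+\theta)\eps\ \text{ for some }v\in V.
\end{equation}
Indeed, by Lemma~\ref{halve} each $x\in\conv X$ is a convex combination of points $x'\in X_s$ with $h(x'-x)\le30\mu/s\le\eps\theta/3$. Each of these points satisfies $\re\ip{x'}z\le\eps+h(x')$. Therefore
\[
\min_{v\in V}\re\ip x{z-v}=\re\ip xz-h(x)\le(1+\theta/3)\eps\qquad\text{for all }x\in\conv X.
\]
By the minimax theorem, a single $v\in V$ works for all $x$. Maximizing over $x\in X$ gives $\cos(\pi/s)\|\Bc^*(z-v)\|_\infty\le(1+\theta/3)\eps$. Since $1/\cos(\pi/s)\le1+\theta/3$, we obtain (\ref{near}).

\medskip\noindent\emph{Step 2. A bound on the length of dual vectors.}
Let $R=C_2\lambda/\theta$ with $C_2\ge9$. Apply Lemma~\ref{cuts} with $h,\mu,E,R$ as above and $\kappa=2\lambda R$. It gives a set $U_2\subset H$ with $\log|U_2|\le CE$, whose elements satisfy
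\[
\|u\|_2\le\frac{3+6/\theta}{R}\le\frac1\lambda,\qquad
h(u)\le\frac{6\lambda}R+\frac{4\mu}{R\sqrt E}\le\frac{C\theta}{C_2}.
\]
Here we used $\mu^2=C_1^2Mq\log K\le C_1^2ME$. Fix $C_2$ so that $h(u)\le\theta$ on $U_2$. Then
\begin{equation}\label{rad}
z\in H,\ \ \|\Ac^*z\|_\infty\le3,\ \ \max_{u\in U_2}|\ip uz|\le1
\quad\Longrightarrow\quad\|z\|_2\le R .
\end{equation}
Otherwise we could scale $z$ down to length $R$. By (\ref{hb}) the result would satisfy $h(z)\le3\lambda^2+\lambda R\le\kappa$, contradicting Lemma~\ref{cuts}.

Set $U=U_1\cup U_2$. There is a constant $C_3\ge1$ such that $|U|\le J:=\lceil e^{C_3E}\rceil$ for every choice of $H$.

\medskip\noindent\emph{Step 3. Unit length and decoherence.}
Lemma~\ref{pad} provides a subspace $W$ of dimension $n\le CE/\nu^2$, onto which every $a_k$ has a projection shorter than $1/(3M)$. It also provides $J$ groups of $m\le8M$ unit vectors in $W$. Take $H=W^\perp$, construct $U$, and assign a different group $w_{u,1},\dots,w_{u,m}$ to each $u\in U$. Each group sums to zero, any two of these vectors have correlation less than $\nu/2$, and $3M\|\Ac^*w_{u,l}\|_\infty\le\theta$. The first columns of $\Cc$ are the unit vectors
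\[
c_{u,l}=u+\sqrt{1-\|u\|_2^2}\;w_{u,l},\qquad u\in U,\quad 1\le l\le m .
\]
They satisfy (\ref{deco2}), because $\|u\|_2^2\le1/(6M)\le\nu/2$.

We complete $\Cc$ by the greedy procedure of \cite{MNPT}, but only inside $W$. As long as some unit vector of $W$ has correlation less than $\nu$ with all columns of $\Cc$, we append it. These added columns satisfy (\ref{deco1}) by the choice of $W$. To count them we use Welch's inequality \cite{Welch}: any $r$ unit vectors $x_i\in\mC^n$ satisfy
\[
\sum_{i,j}|\ip{x_i}{x_j}|^{2d}\ge r^2\Big/\binom{n+d-1}{d},\qquad d=1,2,\dots
\]
For $d=\lceil14n\nu^2\rceil\le CE$, the binomial coefficient is at most $(e(n/d+1))^d\le(2\nu^2)^{-d}$, since $\nu\le1/3$. If $r$ columns have been added, it follows that $(2\nu^2)^d\le1/r+\nu^{2d}$, so $r\le\nu^{-2d}$. The procedure therefore stops, and
\[
\log\Sigma\le\log(mJ+\nu^{-2d})\le CE\log(3M)\le CM\beta^{-4/3}N^{1/3}\log K .
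\]

\medskip\noindent\emph{Step 4. The estimate of $\gamma_\beta$.}
Let $z\in P$, and write $z=z_H+z_W$ with $z_H\in H$ and $z_W\in W$. Each $u\in U$ is the mean of the columns $c_{u,l}$, so $|\ip u{z_H}|=|\ip uz|\le1$. Hence $\|\Cc^*z_H\|_\infty\le1$ and $\|\Cc^*z_W\|_\infty\le2$. The greedy procedure has stopped, so
\[
\|z_W\|_2\le2/\nu\le6M .
\]
It follows that $\|\Ac^*z_W\|_\infty\le2$ and $\|\Ac^*z_H\|_\infty\le3$. By (\ref{rad}), $\|z_H\|_2\le R$. In particular $P$ is bounded, and so $[\Ac\,|\,\Cc]$ has rank $N$.

Apply (\ref{near}) to $z_H$, and write the resulting vector as $v=v_1+v_2$ with $v_i\in V_i$. We have $\|\Ac^*v\|_\infty\le3+2\eps\le4$, and therefore
\[
\|v_1\|_2^2=\re\ip{v_1}{v}-\re\ip{v_1}{v_2}\le4\lambda^2+\lambda\|v_1\|_2 .
\]
Thus $\|v_1\|_2\le3\lambda$ and $\|v\|_2\le4\lambda$. Define $z_0=(1-4\theta)(z_H-v)\in H$. Then
\[
\|z-z_0\|_2\le\|z_W\|_2+\|v\|_2+4\theta\|z_H\|_2\le\frac2\nu+4(1+C_2)\lambda .
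\]

It remains to check (\ref{Z}). First, $\|\Bc^*z_0\|_\infty\le(1-4\theta)(1+\theta)\eps\le(1-3\theta)\eps$. Next, (\ref{hb}) gives $3M\|\Ac^*u\|_\infty\le h(u)/2$ on $H$. For $u=x/(\eps+h(x))\in U_1$ we get
\[
|\ip u{z_0}|+3M\|\Ac^*u\|_\infty\le\frac{(1-3\theta)\eps+h(x)/2}{\eps+h(x)}\le1-3\theta .
\]
For $u\in U_2$, the same quantity is at most $(1-4\theta)(1+\theta)+\theta/2\le1-2\theta$. Since $z_0\perp W$, in both cases
\[
|\ip{c_{u,l}}{z_0}|+3M\|\Ac^*c_{u,l}\|_\infty\le1-\theta .
\]
This also proves (\ref{deco1}) for the columns $c_{u,l}$. The other columns are orthogonal to $z_0$ and satisfy (\ref{deco1}). Hence $z_0\in Z_\beta$, and (\ref{size}) holds. Estimate (\ref{final}) follows from Proposition~\ref{stab}.
\end{proof}

With $\nu=1/(3M)$, the program, the normalization and both decoherence conditions are those of \cite{MNPT}. The noise term is then $CM\delta$, to be compared with $54M^2\delta$ for $\Co$ and $90M^2\delta$ for $\In$ there. With $\nu=1/(3\sqrt M)$ it is $C\sqrt M\delta$. If $\Ac$ has mutual coherence below $1/(3M)$, we can take $\beta=1/2$, and the latter bound reads $\|\rho_\delta-\rho\|_1\le C\sqrt M\delta$.

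Proposition~\ref{main} also applies to arbitrarily fine grids, with $\beta$ as a free parameter. For instance, $\beta=N^{-1/4}$ gives $\log\Sigma\le CMN^{2/3}\log K$ whenever (\ref{large}) holds. By the last part of Proposition~\ref{stab}, the price is an additional error of at most $N^{-1/2}\|\rho\|_1$.

Finally, suppose that the columns of $\Cc$ may have any length, which amounts to weighting the entries of $\eta$ in (\ref{prog}). Then the argument of Step 2 is enough by itself.

\begin{proposition}\label{weighted}
For every $\Ac$ with unit columns and every $R\ge5\sqrt M$, there is a collector with unnormalized columns that satisfies (\ref{deco1}) and
\[
\gamma\le R,\qquad \Sigma\le CN(\log N)\,K^{CM^2/R^2}.
\]
For all $M$-sparse scenes with disjoint vicinities, and all noise of norm at most $\delta$, it gives $\Err(\rho,\rho_\delta)\le26R\delta+21\chi\|\rho\|_1$.
\end{proposition}

\begin{proof}
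Use Lemma~\ref{cuts} with $H=\mC^N$, $h(u)=\|\Ac^*u\|_\infty$, $\mu=C\sqrt{\log K}$, $\kappa=1$ and $E=\max\{1,(24M\mu/R)^2\}$. Take the resulting vectors as the columns of $\Cc$. They satisfy $h(u)\le3/(25M)+1/(6M)<1/(3M)$. No vector of length $R$ lies in $P$, so $\gamma\le R$ by (\ref{gam}). Now apply Proposition~\ref{stab} with $\beta=0$.
\end{proof}

Thus $R=5M$ gives a collector whose size is polynomial in $K$, with an absolute exponent, and $R=5M\sqrt{\log K}$ requires only $O(N\log N)$ columns. In contrast with \cite{NC} the noise is arbitrary, but we make no claim about exact supports.

\section{Examples in the framework of Propositions \ref{stab} and \ref{main}}\label{sec:ex}

We show here that three features of our results are necessary: the term $\chi\|\rho\|_1$, the factor $\sqrt M$, and the growth of $\Sigma$ as $\beta$ decreases.

\subsection*{Noiseless data. The interaction term}

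Let $M=2$, $0<t<1/6$ and $\alpha=\sqrt{1-t^2}$. In an orthonormal basis $e_0,e_1,e_2$ of $\mC^3$ take
\[
a_1=\alpha e_0-te_1,\qquad a_2=e_1,\qquad a_3=\alpha e_0-te_2,\qquad a_4=e_2 .
\]
This matrix has full rank and no collinear columns. The scenes $\rho=(1,t,0,0)$ and $\rho'=(0,0,1,t)$ both produce the data $\alpha e_0$. The vicinities of $\rho$ are $\{1,3\}$ and $\{2\}$, and those of $\rho'$ are $\{1,3\}$ and $\{4\}$. They are disjoint in each case. However, every $\xi\in\mC^4$ satisfies
\[
\Co(\rho,\xi)+\In(\rho',\xi)\ge|t-\xi_2|+|\xi_2|\ge t .
\]
This contradicts \cite[Proposition 1]{MNPT}, according to which both terms vanish at an $\ell_1$ minimizer. The gap is in the proof of \cite[Lemma 3]{MNPT}, which omits the correlations between a source and the vicinities of the other sources.

Both scenes have $\chi\le\alpha^2t$ and $\ell_1$-norm $1+t$. So every reconstruction method has $\Co+\In\ge t/2\ge\frac37\chi\|\rho\|_1$ on one of them. The last term of (\ref{est}) can therefore be improved only in its constant.

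\subsection*{Noisy data. The factor $\sqrt M$}

Let $\Ac$ be arbitrary, and let $T$ be a set of $M$ indices with disjoint vicinities. The submatrix $\Ac_T$ has norm at most $2/\sqrt3$, by Gershgorin's theorem. Take two scenes $\rho,\rho'$ with support $T$ whose entries on $T$ differ by $\sqrt{3/M}\,\delta$. The midpoint of $\Ac\rho$ and $\Ac\rho'$ is within $\delta$ of both. On the other hand, $\Co(\rho,\xi)+\Co(\rho',\xi)\ge\sqrt{3M}\,\delta$ for every $\xi$. No method can guarantee an error below $\frac12\sqrt{3M}\,\delta$.

\subsection*{Noisy data. The size of the collector}

The next bound needs only one source, so $\chi=0$. It does not assume any decoherence between the columns of $\Cc$.

\begin{proposition}\label{lower}
Let $0<\beta\le1/2$ and $\Gamma\ge1$ satisfy $(N-2)\beta^2>2\Gamma^2$. There are a $\beta$-separated $N\times(2N-2)$ matrix $\Ac$ and a $1$-sparse $\rho$ with the following property. Let $\Cc$ have unit columns and satisfy (\ref{deco1}). If for every $b_\delta$ some solution of (\ref{prog}) obeys $\In(\rho,\rho_\delta)\le\Gamma\|b_\delta-\Ac\rho\|_2$, then
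\begin{equation}\label{low}
\Sigma\ge\frac18\left(\frac{(N-2)\beta^2}{2\Gamma^2}\right)^{1/(648\beta^2)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $e_0,f,e_1,\dots,e_{N-2}$ be an orthonormal basis and let $\alpha=\sqrt{1-\beta^2}$. The columns of $\Ac$ are $e_0$, $f$ and the unit vectors
\[
a_k^\pm=\alpha e_0\pm\alpha\beta e_k-\beta^2f,\qquad 1\le k\le N-2 .
\]
The inner products of distinct columns are $0$, $\alpha$, $-\beta^2$, $1-\alpha^2\beta^2$ and $1-2\alpha^2\beta^2$. All have modulus at most $\alpha$, because $1-\alpha=\beta^2/(1+\alpha)\le\alpha^2\beta^2$. So $\Ac$ is $\beta$-separated. Let $\rho$ place the amplitude $\alpha$ on $e_0$. Its vicinity contains every column except $f$.

Put $\tau=2\Gamma^2/((N-2)\beta^2)<1$ and $L=\log(1/\tau)$. Let $\sigma_1,\dots,\sigma_{N-2}$ be independent, equal to $\pm1$ with probability $\tau/2$ each, and zero otherwise. Since $\tau\le j!/L^j$ and $(2j)!\ge(j!)^2$,
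\[
\mE e^{y\sigma_k}=1+\sum_{j\ge1}\frac{\tau y^{2j}}{(2j)!}\le e^{y^2/L},\qquad y\in\mathbb R .
\]
Chernoff's bound, applied to the real and imaginary parts, gives for every unit vector $c$
\[
\mathbb P\Big(\Big|\sum_k\sigma_k\ip c{e_k}\Big|>\frac1{9\beta}\Big)\le4\exp\Big(-\frac{L}{648\beta^2}\Big).
\]
The number $r$ of nonzero $\sigma_k$ has mean $2\Gamma^2/\beta^2\ge8$. By Chebyshev's inequality, $r>\Gamma^2/\beta^2$ with probability at least $1/2$. If (\ref{low}) fails, we can thus fix $\sigma$ such that $r>\Gamma^2/\beta^2$ and $|\sum_k\sigma_k\ip{c_i}{e_k}|\le1/(9\beta)$ for all $i$. Set
\[
z=e_0+f+\zeta\sum_k\sigma_ke_k,\qquad \zeta=\frac{1-\alpha+\beta^2}{\alpha\beta}\le3\beta .
\]
By (\ref{deco1}), $|\ip{c_i}z|<1$ for all $i$. The inner product of $z$ with $e_0$, with $f$, and with each $a_k^{\sigma_k}$ for which $\sigma_k\ne0$ equals $1$. These columns are linearly independent. For the other columns of $\Ac$ the inner product is $\alpha-\beta^2$ or $2(\alpha-\beta^2)-1$, and both lie in $(-1,1)$.

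Let $\xi$ have the coefficient $1/r$ on each of the $r$ columns $a_k^{\sigma_k}$, and $\beta^2$ on $f$. Then $z$ certifies that $(\xi,0)$ is the unique solution of (\ref{prog}) for the data
\[
b_\delta=\Ac\xi=\Ac\rho+\frac{\alpha\beta}r\sum_k\sigma_ke_k .
\]
But $\In(\rho,\xi)=\beta^2$, whereas $\Gamma\|b_\delta-\Ac\rho\|_2=\Gamma\alpha\beta/\sqrt r<\beta^2$. This is a contradiction.
\end{proof}

For large $N$, the choice $\beta^2=2e\Gamma^2/(N-2)$ gives $\Sigma\ge\frac18\exp(N/(C\Gamma^2))$. Conversely, let $M$ be fixed and $K$ be polynomial in $N$. Then (\ref{size}) gives $\log\Sigma=o(N)$ whenever $N\beta^2/(\log N)^{3/2}\to\infty$. This locates the angle at which exponential size becomes necessary to within a factor $(\log N)^{3/4}$. Proposition~\ref{lower} also shows that, for unit columns satisfying (\ref{deco1}), no polynomial bound on $\Sigma$ of fixed degree can hold for all fixed $\beta>0$.

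\section{Discussion}\label{sec:disc}

Stability of the image, with a constant independent of $N$, does not require every noise vector to have a representation of small $\ell_1$-norm. The coefficients on the collector may be large as long as they do not disturb the image. This distinction takes the size of the collector from exponential to $K^{O(N^{1/3})}$ at fixed sparsity and resolution, and it is compatible with the optimal noise term $\sqrt M\delta$.

Proposition~\ref{main} is an existence result, and its collector is still too large for computation. We have not tried to optimize the powers of $M$ in (\ref{large}) and (\ref{size}). Two questions remain open. First, we do not know whether the exponent $1/3$ is optimal for fixed $\beta$, where our lower bound is only a polynomial of degree proportional to $\beta^{-2}$. Second, we do not know whether the error $O(\sqrt M\delta)$ can be reached with $\nu=1/(3M)$.

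\appendix

\section{Proof of Proposition~\ref{stab}}\label{appA}

We use two lemmas. The first is a repaired form of \cite[Lemma 3]{MNPT} that also allows a residual. For $j\in T$ and $k\in S_j$, write $p_k=p_{jk}$, $\beta_k=\|p_k\|_2$ and $\ell_k=\|\Ac_T^*p_k\|_1$. This is unambiguous because the vicinities are disjoint. We omit the arguments $(\rho,\xi)$ of $\Co$, $\In$ and $\Err$.

\begin{lemma}\label{vic}
For all $\xi\in\mC^K$ and $z_0\in\mC^N$,
\begin{gather}
\frac13(\Co+\In)+\sum_{k\in\Upsilon}\Big(\frac{\beta_k^2}2-2\ell_k\Big)|\xi_k|
\le\|\xi\|_1-\|\rho\|_1+2\|\Ac_T^*\Ac(\xi-\rho)\|_1,\label{v1}\\
|\ip{z_0}{\Ac(\xi-\rho)}|\le\|\Bc^*z_0\|_\infty\Big(\Co+\In+\sum_{k\in\Upsilon}\beta_k|\xi_k|\Big).\label{v2}
\end{gather}
\end{lemma}

\begin{proof}
Let $d_j=\sum_{k\in S_j}\ip{a_j}{a_k}\xi_k-\rho_j$ for $j\in T$. Then $\|d\|_1=\Co$ and
\begin{equation}\label{dec}
\Ac(\xi-\rho)=\Ac_Td+\sum_{k\in\Upsilon}\xi_kp_k+\sum_{k\notin\Upsilon}\xi_ka_k .
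\end{equation}
This gives (\ref{v2}). The off-diagonal entries of $\Ac_T^*\Ac_T$ have modulus less than $1/(3M)$, so $\|\Ac_T^*\Ac_Td\|_1\ge\frac23\Co$. For $k\notin\Upsilon$ we have $\|\Ac_T^*a_k\|_1\le1/3$. Applying $\Ac_T^*$ to (\ref{dec}) therefore yields
\begin{equation}\label{v3}
\frac23\Co-\frac13\In-\sum_{k\in\Upsilon}\ell_k|\xi_k|\le\|\Ac_T^*\Ac(\xi-\rho)\|_1 .
\end{equation}
Next, $|\ip{a_j}{a_k}|\le1-\beta_k^2/2$ for $k\in S_j$. Hence $|\rho_j|\le|d_j|+\sum_{k\in S_j}(1-\beta_k^2/2)|\xi_k|$. Summing over $j$ gives
\[
\In-\Co+\frac12\sum_{k\in\Upsilon}\beta_k^2|\xi_k|\le\|\xi\|_1-\|\rho\|_1 .
\]
Adding twice (\ref{v3}) proves (\ref{v1}).
\end{proof}

The second lemma shows that the collector controls the correlations of the residual with the columns of $\Ac$. This is the quantity constrained in the Dantzig selector \cite{CT}.

\begin{lemma}\label{basic}
If $(\xi,\eta)$ solves (\ref{prog}), then there is $z_0$ with $\|\Bc^*z_0\|_\infty\le\beta/8$ such that
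\begin{equation}\label{bas}
\|\xi\|_1-\|\rho\|_1+3M\|\Ac^*\Cc\eta\|_\infty\le\gamma_\beta\delta+|\ip{z_0}{\Ac(\xi-\rho)}| .
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions give $z\in P$ with $\re\ip z{\Ac\xi}=\|\xi\|_1$ and $\re\ip z{\Cc\eta}=\|\eta\|_1$. Choose $z_0\in Z_\beta$ so that $y=z-z_0$ has length at most $\gamma_\beta$. By (\ref{Z}),
\[
\re\ip y{\Cc\eta}\ge\sum_i|\eta_i|\big(1-|\ip{c_i}{z_0}|\big)
\ge3M\sum_i|\eta_i|\,\|\Ac^*c_i\|_\infty\ge3M\|\Ac^*\Cc\eta\|_\infty .
\]
Moreover,
\[
\re\ip y{\Ac(\xi-\rho)}\ge\|\xi\|_1-\|\rho\|_1-|\ip{z_0}{\Ac(\xi-\rho)}| .
\]
The two left-hand sides add up to $\re\ip y{b_\delta-\Ac\rho}\le\gamma_\beta\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stab}]
Write $(\xi,\eta)=(\rho_\delta,\eta_\delta)$ and $\eps=\beta/8\le1/8$. We have $\Ac(\xi-\rho)=b_\delta-\Ac\rho-\Cc\eta$ and $\|\Ac_T\|\le2/\sqrt3$. Hence
\[
\|\Ac_T^*\Ac(\xi-\rho)\|_1\le2\sqrt{M/3}\,\delta+M\|\Ac^*\Cc\eta\|_\infty .
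\]
Insert this in (\ref{v1}), and use (\ref{bas}), (\ref{v2}) and $\ell_k\le\chi+\beta_k^2/8$. The result is
\[
\Big(\frac13-\eps\Big)(\Co+\In)+\sum_{k\in\Upsilon}\Big(\frac{\beta_k^2}4-\eps\beta_k\Big)|\xi_k|
\le\big(\gamma_\beta+4\sqrt{M/3}\big)\delta+2\chi\|\xi\|_1 .
\]
If $\Ac$ is $\beta$-separated, each $\beta_k$ is zero or at least $8\eps$. Then $\beta_k^2/4-\eps\beta_k\ge\beta_k^2/8$, and we put $\chi'=\chi$. In general $\beta_k^2/4-\eps\beta_k\ge\beta_k^2/8-2\eps^2$, and we put $\chi'=\chi+\eps^2$. In both cases
\begin{equation}\label{almost}
\frac18\Err\le\big(\gamma_\beta+4\sqrt{M/3}\big)\delta+2\chi'\|\xi\|_1 .
\end{equation}
From (\ref{bas}) we also get $\|\xi\|_1-\|\rho\|_1\le\gamma_\beta\delta+\eps(\|\xi\|_1+\|\rho\|_1)$. So $\|\xi\|_1\le\frac97\|\rho\|_1+\frac87\gamma_\beta\delta$. Substituting this in (\ref{almost}) and using $\chi'\le\frac23+\frac1{64}$ gives (\ref{est}), with $\chi'$ in place of $\chi$.

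Finally, let $\Ac$ be $\beta$-separated with $\beta>0$, and let $\delta=\chi=0$. Then $\In=\Sp=0$ shows that $\xi$ is supported in $T$, and $\Co=0$ gives $\xi=\rho$.
\end{proof}

\section{Auxiliary lemmas for Proposition~\ref{main}}\label{appB}

In the first two lemmas, $H$ is a subspace of $\mC^N$ and $G$ is a standard Gaussian vector in the underlying real space. The function $h$ is a seminorm on $H$ with $\mE h(G)\le\mu$, where $\mu>0$.

Lemma~\ref{halve} is an unbiased form of a known approximate Carath\'eodory bound. Its derivation from vector balancing by repeated halving is due to \cite{LSV,DNTT}; see also \cite{RR}. We use Banaszczyk's theorem \cite{Ban}: if $v_1,\dots,v_r\in\mathbb R^d$ have Euclidean norm at most one, and a convex body $Q$ has standard Gaussian measure at least $1/2$, then $\sum_i\sigma_iv_i\in5Q$ for some signs $\sigma_i$.

\begin{lemma}\label{halve}
Let $X$ be a finite subset of the unit ball of $H$, and let $X_s$ be the set of averages of $s$ elements of $X$, with repetitions allowed. Every $x\in\conv X$ is a convex combination of points $x'\in X_s$ with $h(x'-x)\le30\mu/s$.
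\end{lemma}

\begin{proof}
By Markov's inequality, the set $\{h\le3\mu\}$ has Gaussian measure at least $2/3$. We take its intersection with a large ball as $Q$.

Consider the average of $2r$ points $x_1,y_1,\dots,x_r,y_r$ of $X$, and let $v_i=(x_i-y_i)/2$. Choose signs with $h(\sum_i\sigma_iv_i)\le15\mu$, and multiply all of them by one uniformly random sign. Keep $x_i$ if the $i$th sign is positive, and keep $y_i$ otherwise. The average changes by $\pm r^{-1}\sum_i\sigma_iv_i$. This change has mean zero and seminorm at most $15\mu/r$.

If $x$ is an average of $2^js$ points of $X$, then $j$ such steps produce a random $x'\in X_s$ with $\mE x'=x$ and $h(x'-x)\le15\mu(1/s+1/(2s)+\cdots)\le30\mu/s$. These averages are dense in $\conv X$. As $X_s$ is finite, the general case follows by passing to a convergent subsequence of the distributions of $x'$.
\end{proof}

The next lemma uses the standard argument for the inradius of a random polytope (see \cite{LPRT,KKR}), with a rejection step that keeps $h$ small.

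\begin{lemma}\label{cuts}
Let $R,\kappa>0$ and $E\ge1$. There is a set $U\subset H$ with $|U|\le CN(\log N)e^{5E}$ whose elements satisfy
\begin{equation}\label{keep}
\|u\|_2\le r:=\frac{3+6\sqrt{N/E}}R,\qquad h(u)\le\frac{3\kappa}{R^2}+\frac{4\mu}{R\sqrt E},
\end{equation}
and such that every $z\in H$ with $\|z\|_2=R$ and $h(z)\le\kappa$ has $|\ip uz|>1$ for some $u\in U$.
\end{lemma}

\begin{proof}
Fix such a $z$, and let $u=G/(R\sqrt E)$. Write $u=tz/R^2+u'$, where $t=\re\ip uz$. Then $t$ is centered Gaussian with variance $1/E$, and it is independent of $u'$. By Jensen's inequality,
\[
\mE h(u')\le\frac{\mu}{R\sqrt E},\qquad \mE\|u'\|_2\le\frac{\sqrt{2N}}{R\sqrt E}.
\]
With probability at least $1/2$, neither $h(u')$ nor $\|u'\|_2$ exceeds four times its bound. Independently, $2\le t\le3$ with probability at least $\sqrt{E/(2\pi)}\,e^{-9E/2}\ge\frac13e^{-5E}$. So, with probability at least $\frac16e^{-5E}$, the vector $u$ satisfies (\ref{keep}) and $\re\ip uz\ge2$.

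The set of admissible $z$ contains a $1/(2r)$-net with at most $(1+4Rr)^{2N}\le(37\sqrt N)^{2N}$ points. Draw $\lceil12Ne^{5E}\log(37\sqrt N)\rceil+1$ independent copies of $u$, and let $U$ consist of those that satisfy (\ref{keep}). By a union bound, with positive probability every point $z'$ of the net has $\re\ip u{z'}\ge2$ for some $u\in U$. If $\|z-z'\|_2\le1/(2r)$, the same $u$ has $\re\ip uz\ge3/2$.
\end{proof}

\begin{lemma}\label{pad}
Let $E$, $\theta$ and $J=\lceil e^{C_3E}\rceil$ be as in the proof of Proposition~\ref{main}, with $C_0$ sufficiently large, and let $m=\lceil2/\nu\rceil+2\le8M$. There are a subspace $W\subset\mC^N$ of dimension $n\le CE/\nu^2$ and $J$ groups of $m$ unit vectors in $W$ such that:
\begin{enumerate}
\item[(i)] each group sums to zero, and any two of the $Jm$ vectors have inner product less than $\nu/2$ in modulus;
\item[(ii)] each of these vectors $w$ satisfies $3M\|\Ac^*w\|_\infty\le\theta$;
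\item[(iii)] the projection of each $a_k$ onto $W$ is shorter than $1/(3M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n$ be the least multiple of $m-1$ that exceeds $16\nu^{-2}\log(16J^2m^2)$. By (\ref{range}),
\begin{equation}\label{nb}
n\le CE/\nu^2\le CC_0^{-2/3}N/M^2 .
\end{equation}
Let $\Omega$ be an $n\times n$ diagonal matrix in which each $m$th root of unity other than $1$ appears $n/(m-1)$ times. Let $f_1,\dots,f_{2J}$ have independent, uniformly random entries $\pm n^{-1/2}$. The $j$th group consists of $\Omega f_j,\dots,\Omega^mf_j$. It sums to zero, and two of its members have inner product $-1/(m-1)$, of modulus less than $\nu/2$. For members of different groups, Hoeffding's inequality shows that the modulus is at least $\nu/2$ with probability at most $4e^{-n\nu^2/16}$. There are at most $(2Jm)^2$ pairs, so we can fix $2J$ groups in $\mC^n$ that satisfy (i).

Map $\mC^n$ into $\mC^N$ by a uniformly random linear isometry, and let $W$ be its range. The image of each fixed unit vector is uniform on the sphere, and the probability in (\ref{cap}) is at most $e^{-Nt^2/2}$. Take $t=\theta/(3M)$. A given group violates (ii) with probability at most $mKe^{-E/(18M^2)}$, which is at most $1/8$ by (\ref{range}). By Markov's inequality, with probability at least $3/4$ there are $J$ groups that satisfy (ii).

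For (iii), take a $1/2$-net of the unit sphere of $\mC^n$ with at most $5^{2n}$ points. The length of the projection of $a_k$ onto $W$ is at most twice its largest correlation with the image of this net. With $t=1/(6M)$, we find that (iii) fails with probability at most $K5^{2n}e^{-N/(72M^2)}$. By (\ref{range}) and (\ref{nb}), this is at most $1/4$ for large $C_0$. Some isometry therefore has all the required properties.
\end{proof}

\end{document}
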